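# A SHORT PROOF OF A CORRECTED CONVERGENCE THEOREM FOR THE CHARALAMBOUS–CONN MINIMAX ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Charalambous and Conn minimizes $M_f(x)=\max_i f_i(x)$ by alternating horizontal and vertical steps. Their main theorem asserts that it converges for convex, twice differentiable $f_i$, given a unique minimizer, strict complementarity (including independence of the active constraint gradients), exact line searches and a small activity tolerance. We show by two examples that this statement is false as printed, and we give a short proof of a corrected one.

Call an iteration *regular* if the multipliers of its projection are nonnegative and its vertical step retains the functions used in that projection. Under the same hypotheses, with only one continuous derivative, the iterates converge to the minimizer if and only if infinitely many iterations are regular. Two safeguards, which leave regular iterations unchanged, then give convergence from every starting point.

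## 1. Introduction

We consider the problem

$$\underset{x\in R^n}{\text{minimize}}\quad M_f(x)=\max_{1\le i\le m}f_i(x).$$

Charalambous and Conn [2] call a function near active if it is within $\varepsilon$ of the maximum. Their horizontal step lowers the near active functions along a projected gradient, and their vertical step makes the linearizations of these functions equal. The purpose of the vertical step is to reach the exact solution without letting $\varepsilon$ tend to zero.

Their main result [2, Theorem 2] is the following claim. Let the $f_i$ be convex and twice differentiable, and let $M_f$ have a strict minimizer $x^*$ at which strict complementarity holds. Then, for any compact $W$ and all small $\varepsilon$, every sequence of iterates lying in $W$ converges to $x^*$. Their argument follows Conn and Pietrzykowski [4]. It uses nine propositions, two corollaries and an auxiliary theorem, and four of the proofs are referred to [4].

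**The claim cannot be proved as it stands, because it is false.** The projection can vanish at a nonoptimal point (Example 1). Independently, a function can leave the near active set just before each vertical step and return just after it (Example 2). We know of no earlier correction, and of no other proof.

Theorem 1 below keeps the hypotheses of [2] and says exactly which runs of the original algorithm converge. With a safeguard against each failure, it gives the whole conclusion of [2], with no set $W$ and no second derivatives. The proof has three parts:

1. The projected gradient tends to zero, by compactness.
2. Convexity then bounds the limiting error in $M_f$ by the differences between the near active functions. These are less than $\varepsilon$, so the iterates come close to $x^*$.
3. Close to $x^*$ the vertical step drives those differences to zero. The same bound, used again, shows that the limiting error is zero.

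We never need continuity of the search direction or of the line search, to which much of the argument in [2] is devoted.

Several ingredients are known. Parts 1 and 2 adapt the classical analysis of $\varepsilon$-steepest descent; see Dem'yanov and Malozemov [5]. Our estimate for the vertical step is that of [2, Propositions 4 and 5], reproved with first derivatives only. Releasing constraints according to the signs of their multipliers goes back at least to Rosen [7], and is used in the later method of Coleman and Conn [3]. The subproblem in our first safeguard is the one solved by Wolfe [8] and by Lawson and Hanson [6]. For strongly convex functions, Abbasov [1] has inequalities similar to (4.3) and (4.6), used for a different algorithm. The proof below relies on none of these results.

## 2. Notation

Put

$$\phi_i(x)=M_f(x)-f_i(x)\ge0,\qquad E(x,\varepsilon)=\{i:\phi_i(x)<\varepsilon\}.$$

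A vector $p\in R^{n+1}$ is written $(p_1,\bar p)$ with $\bar p\in R^n$, and norms are Euclidean. Let

$$e=(1,0,\dots,0),\qquad a_i(x)=(1,-\nabla f_i(x)).$$

Thus $a_i$ is the gradient of the constraint $z-f_i(x)\ge0$ with respect to $(z,x)$. For the minimizer $x^*$ we write $M^*=M_f(x^*)$ and $E^*=\{i:\phi_i(x^*)=0\}$.

## 3. The algorithm

As in the analysis of [2, §4], the tolerance $\varepsilon>0$ is fixed, the line search is exact, and there is no stopping test. Iteration $k$ starts at $x^k$.

*Step 1. The direction.* Let $E_k=E(x^k,\varepsilon)$, and evaluate the $a_i$ at $x^k$. Begin with $A=\varnothing$ and $q=e$. While some $i\in E_k$ has $q^Ta_i>0$, add to $A$ an index in $E_k$ maximizing $q^Ta_i/\|a_i\|$, and let $q$ be the projection of $e$ onto the orthogonal complement of $\{a_i:i\in A\}$. This ends with a nonempty set $A_k\subseteq E_k$, whose vectors $a_i$ are independent, and with

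$$q^k=e-\sum_{i\in A_k}\lambda_i^ka_i,\qquad (q^k)^Ta_i=0\ \ (i\in A_k),\qquad (q^k)^Ta_i\le0\ \ (i\in E_k).\tag{3.1}$$

*Step 2. The horizontal step.* Put $y^k=x^k-\tau_k\bar q^k$, where $\tau_k$ minimizes $M_f(x^k-\tau\bar q^k)$ over $0\le\tau\le\tau_{\max}$. The bound $\tau_{\max}>0$ may be infinite.

*Step 3. The vertical step.* Let $J_k=E(y^k,\varepsilon)$, and take a maximal subset of $J_k$ whose vectors $a_i(y^k)$ are independent. Let $N$ have these vectors as rows, let $\phi$ be the vector of the corresponding $\phi_i(y^k)$, and put

$$v^k=-N^T(NN^T)^{-1}\phi.\tag{3.2}$$

If the step is tried and $M_f(y^k+\bar v^k)<M_f(y^k)$, set $x^{k+1}=y^k+\bar v^k$. Otherwise set $x^{k+1}=y^k$.

The vertical step may be tried in any iteration. It must be tried if $\|q^k\|<0.1$ and the number of near active functions has been the same for three consecutive iterations. This covers both the schedule in [2, §3] and the one in [2, (4.66)], where it is always tried.

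We call Steps 1–3 the *original algorithm*. Iteration $k$ is *regular* if

$$\lambda^k\ge0\quad\text{and}\quad A_k\subseteq J_k.$$

The *safeguarded algorithm* adds two rules.

**(S1)** If Step 1 yields a negative multiplier, replace $\lambda^k$ by a minimizer of $\|e-\sum_{i\in E_k}\lambda_ia_i\|$ over $\lambda\ge0$. Let $A_k$ be its support and $q^k$ its residual.

**(S2)** In Step 3 use $J_k=E(y^k,\varepsilon)\cup A_k$.

**Some remarks.** (i) In (S1) we take a minimizer with independent supporting vectors, as Carathéodory's theorem allows. Its optimality conditions are (3.1), so (3.1) holds for both algorithms.

(ii) Every safeguarded iteration is regular, and the safeguards do not alter an iteration that was already regular.

(iii) The implementation in [2] also divides $\varepsilon$ by 10 whenever $|A_k|=n+1$. Corollary 2 covers this rule.

## 4. Theoretical results

*Assumption 1.* The $f_i$ are convex and continuously differentiable on $R^n$, and $M_f$ has exactly one minimizer $x^*$.

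*Assumption 2 (strict complementarity).* The vectors $a_i(x^*)$, $i\in E^*$, are linearly independent, and

$$\sum_{i\in E^*}u_ia_i(x^*)=e\quad\text{with all }u_i>0.$$

Independence is part of strict complementarity as [2] uses it; see the sentence after (4.58) there. It follows if every Kuhn–Tucker multiplier vector is positive, since a linear dependence would let us move $u$ until a component vanished.

Both assumptions hold throughout this section. Let $\delta>0$ be the minimum of $M_f-M^*$ on a sphere of radius $r$ about $x^*$. Outside that sphere, convexity gives $M_f(x)-M^*\ge\delta\|x-x^*\|/r$. Hence the sublevel sets of $M_f$ are compact and shrink to $x^*$ as the level decreases to $M^*$.

Since $M_f(x^{k+1})\le M_f(y^k)\le M_f(x^k)$, the iterates are bounded, and

$$M_f(x^k)\downarrow\mu,\qquad M_f(y^k)\downarrow\mu$$

for some $\mu\ge M^*$. Convergence to $x^*$ is therefore equivalent to $\mu=M^*$.

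By (3.1), $q_1^k=(q^k)^Te=\|q^k\|^2$, so $\|q^k\|\le1$. Reading (3.1) by components, we obtain

$$\nabla f_i(x^k)^T\bar q^k\ge\|q^k\|^2\qquad(i\in E_k),\tag{4.1}$$

$$\sum_{i\in A_k}\lambda_i^k=1-\|q^k\|^2,\qquad\sum_{i\in A_k}\lambda_i^k\nabla f_i(x^k)=\bar q^k.\tag{4.2}$$

**PROPOSITION 1.** *For either algorithm, $q^k\to0$.*

*Proof.* Otherwise, along a subsequence, $x^k\to x$ and $q^k\to q\ne0$, and $M_f(x)=\mu$. Each $i$ with $f_i(x)=\mu$ lies in $E_k$ for all large $k$ in the subsequence, so (4.1) gives $\nabla f_i(x)^T\bar q\ge\|q\|^2>0$. Hence $M_f(x-\tau\bar q)<\mu$ for some small $\tau\in(0,\tau_{\max})$. But Step 2 gives $M_f(x^k-\tau\bar q^k)\ge M_f(y^k)\ge\mu$ for every $k$. Passing to the limit gives a contradiction. ∎

**PROPOSITION 2.** *If $\lambda^k\ge0$, then*

$$(1-\|q^k\|^2)\,\bigl(M_f(x^k)-M^*\bigr)\le\max_{i\in A_k}\phi_i(x^k)+\|q^k\|\,\|x^k-x^*\|.\tag{4.3}$$

*Proof.* By convexity, $M^*\ge f_i(x^*)\ge f_i(x^k)+\nabla f_i(x^k)^T(x^*-x^k)$. Hence

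$$M_f(x^k)-M^*\le\phi_i(x^k)+\nabla f_i(x^k)^T(x^k-x^*).$$

Multiply by $\lambda_i^k$, sum over $A_k$, and use (4.2). ∎

Now put $\Phi(x)=\sum_{i\in E^*}u_i\phi_i(x)$. Let $N(x)$ have the rows $a_i(x)^T$, $i\in E^*$, and let $v(x)$ be the step (3.2) formed at $x$ with all these rows.

**PROPOSITION 3.** *There are a closed ball $B$ about $x^*$ and constants $\eta,C>0$ such that, for $x\in B$, the matrix $N(x)$ has full row rank and:*

(a) *$\phi_i(x)\ge\eta$ for $i\notin E^*$;*

(b) *if $q=e-N(x)^T\lambda$ and $\|q\|\le\eta$, then every component of $\lambda$ is positive;*

(c) *$\|v(x)\|\le C\,\Phi(x)$ and $M_f(x+\bar v(x))\le M_f(x)-\tfrac12\Phi(x)$.*

*Proof.* The rank condition and (a) follow from continuity. In (b), $\lambda=(NN^T)^{-1}N(e-q)$. This expression is continuous in $(x,q)$ and equals $u>0$ at $(x^*,0)$.

The first bound in (c) holds because $N^T(NN^T)^{-1}$ is bounded near $x^*$, the $\phi_i$ are nonnegative and the $u_i$ are positive. For the second, let $x\to x^*$, so that $v=v(x)\to0$. The equation $N(x)v=-\phi$ reads

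$$f_i(x)+\nabla f_i(x)^T\bar v=M_f(x)+v_1\qquad(i\in E^*).$$

Since $e=N(x^*)^Tu$, it also gives

$$v_1=u^TN(x^*)v=u^TN(x)v+o(\|v\|)=-\Phi(x)+o(\|v\|).$$

The gradients are continuous and $\|v\|\le C\Phi(x)$. Therefore

$$f_i(x+\bar v)=M_f(x)-\Phi(x)+o(\Phi(x))\qquad(i\in E^*).$$

As $x+\bar v\to x^*$, the maximum at $x+\bar v$ is attained in $E^*$. So (c) holds once $B$ is small enough. ∎

**THEOREM 1.** *Under Assumptions 1 and 2 there is an $\varepsilon_0>0$, depending only on the $f_i$, such that the following hold for every $\varepsilon\in(0,\varepsilon_0]$ and every starting point.*

(i) *The iterates of the original algorithm converge to $x^*$ if and only if infinitely many iterations are regular.*

(ii) *The iterates of the safeguarded algorithm converge to $x^*$.*

*Proof.* We prove the equivalence in (i) for both algorithms. This also gives (ii), by remark (ii) of §3.

Choose $\varepsilon_0\le\eta$ so that $M_f(x)\le M^*+2\varepsilon_0$ implies $x\in B$. Suppose for the moment that

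$$\mu\le M^*+\varepsilon.\tag{4.4}$$

Then $x^k,y^k\in B$ for large $k$, so $E_k$ and $J_k$ lie in $E^*$ by Proposition 3(a). Extend $\lambda^k$ by zeros to $E^*$. Since $q^k\to0$, Proposition 3(b) shows that eventually all its components are positive. Thus (4.4) implies

$$A_k=E_k=E^*,\qquad\lambda^k>0,\qquad J_k\subseteq E^*\qquad\text{for all large }k.\tag{4.5}$$

In particular, the vertical step is then tried in every sufficiently late iteration.

Assume that infinitely many iterations are regular, and let $k\to\infty$ through them. Since $\phi_i(x^k)<\varepsilon$ on $A_k$, Propositions 1 and 2 give (4.4), and hence (4.5). Regularity now forces $J_k=E^*$, so Proposition 3(c) yields

$$\tfrac12\Phi(y^k)\le M_f(y^k)-M_f(x^{k+1})\to0,\qquad\|x^{k+1}-y^k\|\le C\,\Phi(y^k)\to0.$$

By uniform continuity of $\Phi$ on $B$, we get $\Phi(x^{k+1})\to0$. Hence $\phi_i(x^{k+1})\to0$ for every $i\in E^*$. By (4.5), Proposition 2 applies to iteration $k+1$, and it gives $\mu=M^*$.

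Conversely, assume that $\mu=M^*$. Then (4.5) holds. Also $y^k\to x^*$, so $E^*\subseteq E(y^k,\varepsilon)\subseteq J_k$ for large $k$. Every sufficiently late iteration is therefore regular. ∎

**COROLLARY 1.** *Under Assumptions 1 and 2, the original algorithm converges to $x^*$ if $\varepsilon\le\varepsilon_0$ and $M_f(x^0)-M^*<\varepsilon\min_iu_i$.*

*Proof.* The convex function $\sum u_if_i$ has zero gradient and value $M^*$ at $x^*$, and $\sum u_i=1$. Hence

$$\Phi(x)=M_f(x)-\sum_{i\in E^*}u_if_i(x)\le M_f(x)-M^*.\tag{4.6}$$

It follows that $\phi_i(y^k)<\varepsilon$ for all $k$ and all $i\in E^*$. Since (4.4) holds, (4.5) shows that all sufficiently late iterations are regular. ∎

**COROLLARY 2.** *Under Assumptions 1 and 2, the safeguarded algorithm still converges to $x^*$ if $\varepsilon$, initially at most $\varepsilon_0$, is divided by 10 whenever $|A_k|=n+1$ after (S1).*

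*Proof.* If there are finitely many reductions, apply Theorem 1 after the last one. Otherwise, note that $q^k=0$ at each reduction. There (4.3) bounds $M_f(x^k)-M^*$ by the current tolerance, which tends to zero. ∎

## 5. Examples

Both examples satisfy all the hypotheses of [2, Theorem 2] and contradict its conclusion. The first is unaffected by (S2) and the second by (S1), so neither safeguard can be omitted from Theorem 1(ii).

### 5.1. Example 1: a negative multiplier

For $x=(s,t)$ let

$$f_1=2t,\qquad f_2=3s,\qquad f_3=-2s+t,\qquad f_4=-t-8.$$

(The first three gradients are, as we recall it, the points of a worked example in Wolfe [8].) Since $2f_2+3f_3+3f_4\equiv-24$, we have $M_f\ge-3$, with equality only at $x^*=(-1,-5)$. There $E^*=\{2,3,4\}$, and Assumption 2 holds with $u=(2,3,3)/8$.

Start at the origin, with any $\varepsilon\le8$. The near active set is $\{1,2,3\}$, and

$$a_1=(1,0,-2),\qquad a_2=(1,-3,0),\qquad a_3=(1,2,-1).$$

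Step 1 proceeds as follows.

- It selects the shortest vector, $a_1$, and obtains $q=\frac25(2,0,1)$.
- It selects $a_2$, because $4/(5\sqrt{10})>2/(5\sqrt6)$, and obtains $q=\frac6{49}(6,2,3)$.
- It selects $a_3$, because $q^Ta_3=6/7>0$, and obtains $q=0$ with $\lambda=(-3,4,6)/7$.

The horizontal step is zero. So is the vertical step, since $\phi_1=\phi_2=\phi_3=0$. The iterates stay at the origin, where $M_f=0>M^*$, and reducing $\varepsilon$ changes nothing.

This also refutes [2, Theorem 1], which asserts that the projection vanishes only at the minimizer. Its proof supposes, at [2, (4.61)], that any nonpositive multipliers belong to the indices selected last. Here the negative multiplier belongs to the index selected first.

### 5.2. Example 2: a function omitted from every vertical step

For $x=(s,t,w)$ let

$$f_1=s+\tfrac12w^2,\qquad f_2=t,\qquad f_3=-2s-t.$$

Since $\frac12f_1+\frac14f_2+\frac14f_3=\frac14w^2$, the unique minimizer is $x^*=0$, and Assumption 2 holds with $u=(\frac12,\frac14,\frac14)$. We take $\tau_{\max}=\infty$ and try the vertical step in every iteration, as in [2, (4.66)].

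Use $\alpha=f_1-f_2$, $\gamma=f_1-f_3$ and $w$ as coordinates. When $\alpha,\gamma\ge0$, we have $M_f=f_1$, $\phi_2=\alpha$ and $\phi_3=\gamma$. We compute the two steps in this region for small $w>0$. The constraint gradients are

$$a_1=(1,-1,0,-w),\qquad a_2=(1,0,-1,0),\qquad a_3=(1,2,1,0).$$

*The horizontal step with $E_k=\{1,2,3\}$.* We have $e=\sum u_ia_i+(0,0,0,w/2)$, so (3.1) gives $\|q\|^2=q^Te\le\|q\|w/2$. The $a_i$ depend only on $w$, so Proposition 3(b), applied at $(0,0,w)$, gives $A_k=\{1,2,3\}$ and $\lambda^k>0$. Hence $q$ is a positive multiple of $(w,-w,w,2)$.

On moving to $x-\sigma(-w,w,2)$, the functions $f_2$ and $f_3$ fall by $\sigma w$, and $f_1$ falls by $\sigma w-2\sigma^2$. So $f_1$ remains the maximum, and the line search takes $\sigma=w/4$. This halves $w$ and adds $w^2/8$ to both $\alpha$ and $\gamma$.

*The vertical step with $J_k=\{1,2\}$.* At a point with coordinates $(\alpha,\gamma,w)$, formula (3.2) gives

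$$v=\rho\,(-1-w^2,\,-1,\,2+w^2,\,-w),\qquad\rho=\frac{\alpha}{3+2w^2}.$$

The new coordinates are $\bigl(\tfrac12\rho^2w^2,\ \gamma-\rho+\tfrac12\rho^2w^2,\ (1-\rho)w\bigr)$, and $f_1$ decreases if $0<\rho<1$.

Composing the two steps leads to the recurrence

$$\rho_k=\frac{\alpha_k+w_k^2/8}{3+w_k^2/2},\qquad w_{k+1}=\frac{(1-\rho_k)w_k}{2},\qquad\alpha_{k+1}=\frac{\rho_k^2w_k^2}{8},$$

$$\gamma_{k+1}=\gamma_k+\frac{w_k^2}{8}-\rho_k+\alpha_{k+1}.$$

Run it from $w_0=1$ and $\alpha_0=0$. By induction, $0<w_k\le2^{-k}$, $0\le\alpha_k\le1/8$ and $0<\rho_k\le1/12$. Thus $\alpha_k\to0$ and $\rho_k\to0$, whence $w_{k+1}/w_k\to1/2$ and $\alpha_k=o(w_k^2)$. Consequently $\rho_k\sim w_k^2/24$ and $\gamma_{k+1}-\gamma_k\sim w_k^2/12$. Summing, we find that $\gamma_k$ has a limit $\gamma_\infty$, with

$$\gamma_\infty-\gamma_k\sim w_k^2/9.$$

The increments do not depend on $\gamma_0$. Given any $\varepsilon>0$, we may therefore choose $\gamma_0$ so that $\gamma_\infty=\varepsilon$. Because $1/9<1/8$, for all large $k$ we have

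$$0<\gamma_k<\varepsilon<\gamma_k+w_k^2/8,\qquad\alpha_k+w_k^2/8<\varepsilon.$$

These inequalities give $E_k=\{1,2,3\}$ and $J_k=\{1,2\}$. They also show that $f_1$ remains the maximum, so each vertical step is accepted. Every sufficiently late tail of the recurrence is therefore a run of the original algorithm. Its multipliers are all positive, yet it converges to

$$(s,t,w)=(\varepsilon/4,\ \varepsilon/4,\ 0)\ne x^*.$$

For $\varepsilon\le1$, a late enough tail lies in the unit ball, which serves as $W$.

The corresponding gap in [2] lies between (4.67) and (4.68) there. The vertical estimate is applied at the end of the horizontal step, although the near active set may have changed. In our example $M_f(x^k)\downarrow\varepsilon/4=\varepsilon\min_iu_i$, so the bound on the starting value in Corollary 1 cannot be raised.

## 6. Conclusions

The convergence theorem of [2] fails as printed, for two independent reasons. Under Assumptions 1 and 2, with exact line searches and a small fixed tolerance, these are the only obstacles: a run converges to the minimizer precisely when infinitely many of its iterations avoid both. Once they are removed, the vertical step does give exact convergence at a fixed tolerance, as Charalambous and Conn intended. We have not treated their inexact line search, linearly dependent active constraint gradients, or rates of convergence.

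## REFERENCES

[1] M. E. ABBASOV, *Hypodifferential descent for strongly convex max-functions: constant stepsize, two-phase rates, and metric scaling*, arXiv:2612.06278, 2026.

[2] C. CHARALAMBOUS AND A. R. CONN, *An efficient method to solve the minimax problem directly*, SIAM J. Numer. Anal., 15 (1978), pp. 162–187.

[3] T. F. COLEMAN AND A. R. CONN, *Nonlinear programming via an exact penalty function: Global analysis*, Math. Programming, 24 (1982), pp. 137–161.

[4] A. R. CONN AND T. PIETRZYKOWSKI, *A penalty function method converging directly to a constrained optimum*, SIAM J. Numer. Anal., 14 (1977), pp. 348–375.

[5] V. F. DEM'YANOV AND V. N. MALOZEMOV, *Introduction to Minimax*, Wiley, New York, 1974.

[6] C. L. LAWSON AND R. J. HANSON, *Solving Least Squares Problems*, Prentice-Hall, Englewood Cliffs, NJ, 1974, Chapter 23.

[7] J. B. ROSEN, *The gradient projection method for nonlinear programming. Part I: Linear constraints*, J. Soc. Indust. Appl. Math., 8 (1960), pp. 181–217.

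[8] P. WOLFE, *Finding the nearest point in a polytope*, Math. Programming, 11 (1976), pp. 128–149.
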